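# When Do All Policies Transfer? A Level-Two Bracket Criterion for Continuous-Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Lyu proved that policy transfer succeeds for possibly degenerate controlled diffusions when the policies are confined to a compact class. We determine exactly when it succeeds without that restriction. Suppose the noise has constant rank and the initial state has a positive density. Then every near-optimal feedback policy remains near-optimal in every nearby model, for all continuous costs, if and only if two conditions hold. The control must act along the noise, and the drift, the noise fields and their first Lie brackets must span the state space almost everywhere. Hörmander's condition is not enough. When the two conditions hold uniformly, we prove a continuous-time simulation lemma: the value of every policy changes at most linearly in the model error, with a constant independent of the policy. When the first condition holds and the second fails everywhere, a memoryless policy can imitate one prescribed policy in the source and any other in an arbitrarily close target.

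## 1 Introduction

**Policy transfer.** A policy trained in one model is often reused in another, as a warm start or as a controller moved from a simulator to a physical system. Guo and Lyu [1, Theorem 7] justified this practice for nonlinear continuous-time problems. Their rough path argument needs no ellipticity and allows costs that depend on the law of the whole path. It requires the learned policies to converge locally uniformly within a compact class.

Training usually certifies much less, namely that the policy performs well in the source model. The policy itself may be very irregular. For which models is good performance in the source enough?

**The simulation lemma.** For finite Markov decision processes it is always enough. The simulation lemma of Kearns and Singh [2] bounds the change in value, for all policies at once, by the total variation error in the transitions. That argument does not extend to diffusions. An arbitrarily small change in the diffusion coefficient can make the path laws mutually singular, and so can a change in the drift if the noise is degenerate.

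**Our work.** We answer the question for the dynamics and the coefficient regularity considered in [1].

1. Theorem 1 gives necessary and sufficient conditions for all near-optimal policies to transfer. The threshold lies at Lie brackets of length two, which are the fields paired with the Lévy area in the Brownian rough path.
2. Corollary 5 shows how badly transfer can fail beyond the threshold. For every cost, a policy can be almost the best in the source and almost the worst in a nearby target.
3. Theorem 7 is a simulation lemma with a linear rate for degenerate diffusions. The perturbation may change the directions of both the noise and the control.

For example, every policy of a noisy unicycle transfers. This ceases to be true once a trailer is attached, although both systems satisfy Hörmander's condition.

**Related work.** For nondegenerate noise, Pradhan and Yüksel proved robustness of optimal policies to model error [3] and continuity of costs [4] in Borkar's topology [5]. Reisinger and Zhang [6] proved Lipschitz stability of regularized optimal feedbacks. Our two conditions are automatic in the nondegenerate case, where uniform stability is within reach of classical elliptic estimates. Rough paths are used in [7] to study perturbations of the driving noise. Kara and Yüksel [8] give failures of robustness in discrete time under weak convergence of the kernels. The authors of [9] note that almost-everywhere approximation of policies is inadequate when the state law is singular. The failure found here occurs even when the source has smooth transition densities. We know of no earlier characterization of transfer over all feedback policies.

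For smooth fields, the gain of one derivative at step two is due to Rothschild and Stein [11], sharpening Hörmander [10]. We prove the version we need, for $C^{1,1}$ fields, by Kohn's commutator method [12]. Hypoelliptic equations with singular drift are studied in [13, 14, 15], and [15] exploits a competition between drift and noise at small scales, as we do. We also use relaxed controls [16] and the coefficient-freezing device of Fournier and Printems [17].

**Organization of the paper.** Section 2 states the characterization and derives it from three propositions. Section 3 states the simulation lemma, and Section 4 gives applications. The remaining proofs are in Section 5, with commutator estimates in the appendix.

**Notation.** $\mathrm{Lip}^1$ is the space of bounded Lipschitz functions, and $\mathrm{Lip}^2$ is the space of bounded functions with gradient in $\mathrm{Lip}^1$. We write $\|\cdot\|_q$ for the $L^q(\mathbb R^n)$ norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, and $H^s$ for the Sobolev spaces. The Lie bracket is $[\sigma_i,\sigma_j]=(\sigma_i\cdot\nabla)\sigma_j-(\sigma_j\cdot\nabla)\sigma_i$, and $\sigma^+$ is the pseudoinverse. Constants $C$ may change from line to line.

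## 2 Transfer learning over all feedback policies

### 2.1 The characterization

Fix $T>0$, $d\ge1$, and a compact convex action set $U\subset\mathbb R^k$ with more than one point. A *model* $\theta=(\mu,\sigma,\nu)$ consists of a drift $\mu\in\mathrm{Lip}^1(\mathbb R^n\times U,\mathbb R^n)$, noise fields $\sigma=(\sigma_1,\dots,\sigma_d)\in\mathrm{Lip}^2(\mathbb R^n,\mathbb R^{n\times d})$, and an initial law $\nu$. Let $\mathcal A$ be the set of all Lipschitz maps $\alpha:\mathbb R^n\to U$, with no bound on the Lipschitz constant. The state solves

$$dX_t=\mu(X_t,\alpha(X_t))\,dt+\sigma(X_t)\circ dW_t,\qquad X_0\sim\nu. \tag{2.1}$$

We say that $\theta_m\to\theta$ if $\mu_m\to\mu$ uniformly on compact sets, $\sigma_m\to\sigma$ in $C^{1,1}$ on compact sets, and $\nu_m\to\nu$ weakly. On the coefficients this is the topology of [1]. Let $\operatorname{dist}$ be a metric for it.

Let $P^\alpha_\theta$ be the joint law of the path $X\in C([0,T],\mathbb R^n)$ and the action measure $\Lambda=dt\,\delta_{\alpha(X_t)}(da)$. The latter lies in the compact space of measures on $[0,T]\times U$ with first marginal $dt$. Let $d_w$ be a bounded metric for weak convergence of such joint laws.

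A *cost* is a bounded $d_w$-continuous function $J$ of the joint law. This includes $\mathbb E[\int_0^Tf(X_t,\alpha(X_t))dt+g(X)]$ for bounded continuous $f$ and $g$. A policy $\alpha$ is *$\epsilon$-optimal for $\theta$* if $J(P^\alpha_\theta)\le\inf_{\alpha'\in\mathcal A}J(P^{\alpha'}_\theta)+\epsilon$.

**Definition 1.** A model $\theta$ is *transferable* if, for every cost $J$ and every $\epsilon>0$, there is $\zeta>0$ such that each $\zeta$-optimal policy for $\theta$ is $\epsilon$-optimal for each $\tilde\theta$ with $\operatorname{dist}(\theta,\tilde\theta)<\zeta$.

**Assumption 1 (Source model).** The rank of $\sigma(x)$ does not depend on $x$, and $\nu$ is equivalent to Lebesgue measure.

The targets need not satisfy Assumption 1. Put

$$\mathcal D(x):=\operatorname{span}\big\{\mu(x,a),\ \sigma_i(x),\ [\sigma_i,\sigma_j](x)\ :\ a\in U,\ 1\le i,j\le d\big\},$$

and consider two conditions.

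- **(M)** *Matching:* $\mu(x,a)-\mu(x,a')\in\operatorname{Im}\sigma(x)$ for all $x,a,a'$.
- **(H2)** *Spanning at level two:* $\mathcal D(x)=\mathbb R^n$ for almost every $x$.

**Theorem 1 (Characterization of transfer).** *Under Assumption 1, the following are equivalent.*

*(a) $\theta$ is transferable.*

*(b) $\sup_{\alpha\in\mathcal A}d_w(P^\alpha_{\tilde\theta},P^\alpha_\theta)\to0$ as $\tilde\theta\to\theta$.*

*(c) Conditions (M) and (H2) hold.*

**Remark 1.** A heuristic explains the threshold. In a short time $t$, the state moves by order $t^{1/2}$ along the $\sigma_i$, by order $t$ along the drift and the first brackets, and by at most order $t^{3/2}$ in the remaining directions. An actuator error of size $\epsilon$ moves it by $\epsilon t$. Outside $\mathcal D$, this error dominates when $t\ll\epsilon^2$, so a policy with fine enough structure can detect it.

### 2.2 Stability and two mechanisms of failure

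Suppose Assumption 1 and (M) hold. Fix $a_\circ\in U$ and put $\mu_0=\mu(\cdot,a_\circ)$. Then

$$\mu(x,a)=\mu_0(x)+\sigma(x)\beta(x,a), \tag{2.2}$$

where $\beta=\sigma^+(\mu-\mu_0)$ is continuous because the rank is constant. A *randomized Markov policy* is a Borel probability kernel $\pi(da|x)$ on $U$.

**Lemma 2 (Change of measure).** *Suppose Assumption 1 and (M) hold.*

1. *If $X$ solves (2.1) with drift $\int\mu(X_t,a)\Lambda_t(da)$ for a progressive process $\Lambda_t$ of probability measures on $U$, then each $X_t$ has a density.*
2. *For $\Lambda_t=\pi(\cdot|X_t)$ there is a unique weak solution. It spends positive expected time in every set of positive measure. We denote the law of $(X,dt\,\Lambda_t)$ by $P^\pi_\theta$.*
3. *If $\alpha_m\in\mathcal A$ converges locally in measure to a Borel map $\bar\alpha$, then $P^{\alpha_m}_\theta\to P^{\bar\alpha}_\theta$.*

Write $\alpha_m\rightharpoonup\pi$ if $\varphi\circ\alpha_m\to\int\varphi(a)\pi(da|\cdot)$ weakly-$*$ in $L^\infty(\mathbb R^n)$ for every $\varphi\in C(U)$. By compactness of Young measures, every sequence in $\mathcal A$ has a subsequence that converges in this sense.

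**Proposition 3 (Joint stability).** *Suppose Assumption 1, (M) and (H2) hold. If $\theta_m\to\theta$ and $\alpha_m\rightharpoonup\pi$, then $P^{\alpha_m}_{\theta_m}\to P^\pi_\theta$.*

The first mechanism of failure uses an actuator error pointing out of $\mathcal D$.

**Proposition 4 (One policy, two behaviors).** *Suppose Assumption 1 and (M) hold. Let $e\in\mathbb R^n$ and $\alpha',\alpha''\in\mathcal A$. Put $\mathcal Z=\{x:e\notin\mathcal D(x)\}$, and let $\bar\alpha$ equal $\alpha'$ on $\mathcal Z$ and $\alpha''$ elsewhere. Let $\theta_\epsilon=(\mu_\epsilon,\sigma,\nu)$, where*

$$\mu_\epsilon(x,a)=\mu(x,a)+\epsilon\,\big[(a-\alpha''(x))\cdot(\alpha'(x)-\alpha''(x))\big]\,e .$$

*There is a sequence $\alpha_m\in\mathcal A$, independent of $\epsilon$, such that*

$$P^{\alpha_m}_\theta\to P^{\bar\alpha}_\theta,\qquad\text{while}\qquad P^{\alpha_m}_{\theta_\epsilon}\to P^{\alpha''}_\theta\quad\text{for every }\epsilon\ne0 .$$

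**Corollary 5 (Best becomes worst).** *Suppose Assumption 1 and (M) hold, and $\mathcal D(x)\ne\mathbb R^n$ for almost every $x$. For every cost $J$ and every $\delta>0$, there are a model $\tilde\theta$ with $\operatorname{dist}(\theta,\tilde\theta)<\delta$ and a policy $\hat\alpha\in\mathcal A$ such that*

$$J(P^{\hat\alpha}_\theta)\le\inf_{\alpha}J(P^\alpha_\theta)+\delta,\qquad J(P^{\hat\alpha}_{\tilde\theta})\ge\sup_{\alpha}J(P^\alpha_\theta)-\delta .$$

Indeed, by Fubini's theorem $\mathcal Z$ has full measure for almost every $e$, and then $P^{\bar\alpha}_\theta=P^{\alpha'}_\theta$. Apply Proposition 4 with $\alpha'$ nearly minimizing and $\alpha''$ nearly maximizing.

The second mechanism uses a small tilt of one noise field.

**Proposition 6 (Unmatched control).** *Suppose Assumption 1 holds and (M) fails. There are $e\in\mathbb R^n$, $f\in C(U)$, $c>0$ and $\alpha_m\in\mathcal A$ with the following property. If $\theta^\epsilon$ is obtained from $\theta$ by replacing $\sigma_1$ with $\sigma_1+\epsilon e$, then for every $\epsilon\in(0,1]$,*

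$$\liminf_{m\to\infty}\Big(\mathbb E^{\alpha_m}_{\theta^\epsilon}\int_0^Tf(\alpha_m(X_t))\,dt-\mathbb E^{\alpha_m}_{\theta}\int_0^Tf(\alpha_m(X_t))\,dt\Big)\ge c .$$

*Proof of Theorem 1.* (c)⇒(b). Take any $\theta_m\to\theta$ and $\alpha_m\in\mathcal A$. Every subsequence has a further subsequence with $\alpha_m\rightharpoonup\pi$. Along it, both $P^{\alpha_m}_{\theta_m}$ and $P^{\alpha_m}_\theta$ converge to $P^\pi_\theta$ by Proposition 3.

(b)⇒(a). The coefficients of $\theta$ are bounded, so $\{P^\alpha_\theta:\alpha\in\mathcal A\}$ is relatively compact. Hence (b) gives, for every cost,

$$\sup_\alpha|J(P^\alpha_{\tilde\theta})-J(P^\alpha_\theta)|\to0\quad\text{as }\tilde\theta\to\theta. \tag{2.3}$$

This implies (a).

(b)⇒(c). Proposition 6 and (2.3) force (M). If (H2) fails, then $|\mathcal Z|>0$ for some coordinate vector $e$. Take $\alpha'\ne\alpha''$ constant. Lemma 2(2) gives $P^{\bar\alpha}_\theta\ne P^{\alpha''}_\theta$, so Proposition 4 contradicts (b).

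(a)⇒(b). If (b) fails, there are $\theta_m\to\theta$, $\alpha_m\in\mathcal A$ and $c>0$ with $P^{\alpha_m}_\theta\to P$ and $d_w(P^{\alpha_m}_{\theta_m},P)\ge3c$. Take $J=d_w(\cdot,P)$. Then $\alpha_m$ is $o(1)$-optimal for $\theta$. Fix $l$ with $J(P^{\alpha_l}_\theta)<c$. For this fixed Lipschitz policy, $P^{\alpha_l}_{\theta_m}\to P^{\alpha_l}_\theta$ by stability of well-posed martingale problems [18, Chapter 11]. Thus $\alpha_m$ is not $c$-optimal for $\theta_m$ when $m$ is large. ∎

**Remark 2.** In the proof of (b)⇒(c), the targets differ from $\theta$ by a drift term that is affine in $a$ and constant in $x$, or by a constant added to $\sigma_1$. Theorem 1 therefore remains true if perturbations must be small in every $C^r$ norm.

**Remark 3.** We do not treat noise of variable rank or controlled diffusion coefficients. Corollary 5 applies to classical expected costs, but the necessity of (M) for (a) uses costs that are nonlinear in the law, as allowed in [1]. We do not decide whether (M) is needed when Definition 1 is restricted to expected costs.

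## 3 Benefit of the two conditions: a simulation lemma

When the conditions hold uniformly, stability holds at a linear rate and in total variation of the occupation measure. Assumption 1 is not needed in this section.

**Assumption 2 (Uniform conditions).** The drift has the form (2.2) for some field $\mu_0$ and some Borel $\beta$. The norms $\|\mu_0\|_{\mathrm{Lip}^1}$, $\|\sigma\|_{\mathrm{Lip}^2}$ and $\|\beta\|_\infty$ are at most $K$, and at every point

$$|\mu_0\cdot\xi|^2+\sum_i|\sigma_i\cdot\xi|^2+\sum_{i,j}|[\sigma_i,\sigma_j]\cdot\xi|^2\ge K^{-1}|\xi|^2\qquad(\xi\in\mathbb R^n). \tag{3.1}$$

Put $\|u\|_*=\sum_{z\in\mathbb Z^n}\|u\|_{L^2(z+[0,1]^n)}$, so that $\|u\|_1\le\|u\|_*$. This norm is finite for Gaussian densities and for bounded densities of compact support. For bounded Borel $f$, let

$$J_\lambda(\theta,\alpha)=\mathbb E^\alpha_\theta\int_0^\infty e^{-\lambda t}f(X_t,\alpha(X_t))\,dt .$$

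**Theorem 7 (Simulation lemma).** *Let $\theta=(\mu,\sigma,\nu)$ satisfy Assumption 2, with $\nu$ a density and $\|\nu\|_*<\infty$. Let $\tilde\theta=(\tilde\mu,\tilde\sigma,\nu)$ be any model with $\|\tilde\sigma\|_{\mathrm{Lip}^2}\le K$, and set $\epsilon=\|\tilde\mu-\mu\|_\infty+\|\tilde\sigma-\sigma\|_{\mathrm{Lip}^1}$. There is $C=C(n,d,K)$ such that, for all $\lambda\in(0,1]$,*

$$\sup_{\alpha\in\mathcal A}\big|J_\lambda(\tilde\theta,\alpha)-J_\lambda(\theta,\alpha)\big|\le C\,\|\nu\|_*\,\|f\|_\infty\,\frac{\epsilon}{\lambda^2}.$$

*In particular, transfer increases the suboptimality of any policy by at most twice this bound.*

This has the same form as the familiar discrete-time bound $\epsilon/(1-\gamma)^2$ with discount factor $\gamma$. The target need not satisfy (M).

## 4 Application: which simulators can be trusted

In the statements about transferability below, the initial law is equivalent to Lebesgue measure.

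**How much noise is needed.** Under (M), $\dim\mathcal D(x)\le1+d+\binom d2$. A transferable model satisfying Assumption 1 must therefore have

$$n\le1+\frac{d(d+1)}2 .$$

The right side counts time, the Brownian increments and the Lévy areas. The bound is attained. In coordinates $(s,w_i,y_{ij})_{i<j}$, take

$$\sigma_i=\partial_{w_i}+\sum_{j>i}\tanh(w_j)\,\partial_{y_{ij}},\qquad \mu=\partial_s+\sum_ia_i\sigma_i .$$

Then $[\sigma_i,\sigma_j]=-\tanh'(w_j)\partial_{y_{ij}}$ for $i<j$, so (M) and (H2) hold. Thus about $\sqrt{2n}$ state-dependent noise channels can suffice.

Additive noise has no brackets, so it must have rank at least $n-1$. A mechanical model with two or more degrees of freedom, bounded coefficients, and additive noise in the forces alone is never transferable.

**A unicycle.** In coordinates $(x,y,\vartheta)$, let

$$\sigma_1=(\cos\vartheta,\sin\vartheta,0),\qquad\sigma_2=(0,0,1),\qquad\mu=a_1\sigma_1+a_2\sigma_2 .$$

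The fields $\sigma_1,\sigma_2,[\sigma_1,\sigma_2]$ are orthonormal. Theorems 1 and 7 both apply, including to targets whose wheels slip sideways.

**A unicycle with a trailer.** Add the trailer angle $\varphi$. Give $\sigma_1$ the fourth component $\sin(\vartheta-\varphi)$ and $\sigma_2$ the fourth component $0$. Since $[\sigma_1,[\sigma_2,\sigma_1]]=\partial_\varphi$, Hörmander's condition holds uniformly. However, $\partial_\varphi\notin\mathcal D$ at every point. Proposition 4 applies with $e=\partial_\varphi$ and $\mathcal Z=\mathbb R^4$. An arbitrarily small error in the trailer equation thus lets a policy exchange any behavior for any other.

## 5 Proof of lemmas and propositions

Write $V_i=\sigma_i\cdot\nabla$ and $V_0=\mu_0\cdot\nabla$. Their adjoints are $Y_i=-\operatorname{div}(\sigma_i\,\cdot)$ and $Y_0=-\operatorname{div}(\mu_0\,\cdot)$, so $Y_i+V_i$ is multiplication by a bounded function. Sums over $i$ run over the noise indices. Put

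$$L^a=\tfrac12\sum_iV_i^2+\mu(\cdot,a)\cdot\nabla,\qquad L_0=\tfrac12\sum_iV_i^2+V_0,\qquad L_0^*=\tfrac12\sum_iY_i^2+Y_0 .$$

We use one classical fact about nondegenerate equations. A uniformly elliptic diffusion with bounded Lipschitz Itô coefficients has a transition density with a Gaussian upper bound on bounded time intervals [19, Chapter 6]. This serves only to show that certain norms are finite before we estimate them.

### 5.1 Proof of Lemma 2

Let $X^0$ be the diffusion with generator $L_0$ and initial law $\nu$, and let $\mathsf T_t$ be its semigroup. Since $L_0^*1$ is bounded,

$$\int\mathsf T_tg\,dx\le e^{Ct}\int g\,dx\qquad(g\ge0).$$

For smooth coefficients and $g\in C_c^\infty$, this follows by differentiating in $t$. The general case follows by mollifying the coefficients, Fatou's lemma and regularity of measures.

Hence $X^0_t$ has a density. For a bounded Borel set $A$, approximating $1_A$ in $L^1$ by functions in $C_c$ shows that $\mathsf T_t1_A\to1_A$ locally in measure as $t\to0$. So $\mathbb P(X^0_t\in A)\to\nu(A)$, which is positive if $|A|>0$.

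Up to the exit time $\tau_R$ from $B(0,R)$, the function $\beta$ is bounded. By Girsanov's theorem, the stopped laws of $X$ and $X^0$ are equivalent. For a Markov policy $\pi$, the change of measure is the stochastic exponential of $\int_0^{\cdot\wedge\tau_R}\beta^\pi(X^0_s)\cdot dW_s$, where $\beta^\pi(x)=\int\beta(x,a)\pi(da|x)$. Since $\mu$ and $\sigma$ are bounded, $\mathbb P(\tau_R\le T)\to0$ as $R\to\infty$, uniformly in the control. This proves parts 1 and 2.

In part 3, $\alpha_m(X^0_t)\to\bar\alpha(X^0_t)$ in $dt\otimes\mathbb P$-measure. So the stopped exponentials converge in $L^1$ and the action measures converge in probability. Letting $R\to\infty$ finishes the proof. ∎

### 5.2 A subelliptic estimate

For $N=1,2,4,\dots$, let $S_N$ be the Fourier multiplier $\varsigma(\cdot/N)$. Here $\varsigma$ is smooth and radial, equals $1$ on $B(0,1)$, and is supported in $B(0,2)$. Put $\Delta_1=S_1$ and $\Delta_N=S_N-S_{N/2}$ for $N\ge2$. Fix

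$$p=4n,\qquad \frac1q=\frac12+\frac1p .$$

**Lemma 8.** *Suppose $\|\mu_0\|_{\mathrm{Lip}^1},\|\sigma\|_{\mathrm{Lip}^2}\le K$, and (3.1) holds on the double $2B$ of a ball $B$. Let $\lambda\ge0$. Let $v\in L^2$ be supported in $B$ and satisfy*

$$(L_0^*-\lambda)v=f+\sum_iY_ig_i,\qquad f,g_i\in H^{-1}.$$

*Put*

$$F_N=\Delta_Nf-\sum_i[Y_i,\Delta_N]g_i+[Y_0,\Delta_N]v-\tfrac12\sum_i[Y_i,[Y_i,\Delta_N]]v,$$

$$G_{N,i}=\Delta_Ng_i+[Y_i,\Delta_N]v .$$

*Then*

$$(N+\lambda)\|\Delta_Nv\|_2^2+\sum_i\|Y_i\Delta_Nv\|_2^2\le C\Big(\frac{\|F_N\|_2^2+\|v\|_1^2}{N}+\|G_N\|_2^2+\|\Delta_Nv\|_2^2\Big). \tag{5.1}$$

*If $f=f_0+\operatorname{div}h$ with $h\in L^2$ and $f_0,g_i\in L^q$, then*

$$\|v-S_Nv\|_2\le C\|h\|_2+CN^{-1/4}\big(\|f_0\|_q+\|g\|_q+\|v\|_q\big). \tag{5.2}$$

*The constants depend only on $n$, $K$, the number of fields and the radius of $B$.*

*Proof.* Put $w=\Delta_Nv$. Since $[Y^2,\Delta_N]=2Y[Y,\Delta_N]-[Y,[Y,\Delta_N]]$, we have $(L_0^*-\lambda)w=F_N+\sum_iY_iG_{N,i}$. Thus, for $\phi\in H^1$,

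$$\tfrac12\sum_i\langle Y_iw,V_i\phi\rangle+\langle Y_0w-\lambda w,\phi\rangle=\langle F_N,\phi\rangle+\sum_i\langle G_{N,i},V_i\phi\rangle. \tag{5.3}$$

Taking $\phi=w$ gives

$$\sum_i\|V_iw\|_2^2+\lambda\|w\|_2^2\le CE,\qquad E:=\|F_N\|_2\|w\|_2+\|G_N\|_2^2+\|w\|_2^2. \tag{5.4}$$

We have $\partial_lw=\partial_lS_{2N}w$. Lemma 9(1), applied to $N^{-1}\partial_lS_{2N}$, gives $\|Y_i\partial_lw\|_2\le CN(\|Y_iw\|_2+\|w\|_2)$. So for any vector field $Z$ with $\mathrm{Lip}^1$ coefficients,

$$\|Zw\|_2\le CN\|w\|_2,\qquad\|V_iZw\|_2+\|Y_iZw\|_2\le CN\sqrt E. \tag{5.5}$$

For $Z=[V_i,V_j]$, this yields

$$\|Zw\|_2^2=\langle V_jw,Y_iZw\rangle-\langle V_iw,Y_jZw\rangle\le CNE .$$

Next take $\phi=V_0w$ in (5.3). We have $\langle Y_0w,V_0w\rangle=-\|V_0w\|_2^2+O(N\|w\|_2^2)$ and $\lambda|\langle w,V_0w\rangle|\le C\lambda\|w\|_2^2$. Together with (5.4) and (5.5), these give $\|V_0w\|_2^2\le CNE$.

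By (3.1), we conclude that $\|\nabla w\|^2_{L^2(2B)}\le CNE$. Outside $2B$, the rapid decay of the kernel of $\Delta_N$ bounds the $L^2$ norm of $\nabla w$ by $C\|v\|_1$. For $N\ge2$ we also have $N\|w\|_2\le C\|\nabla w\|_2$. Hence

$$N\|w\|_2^2\le CE+CN^{-1}\|v\|_1^2,$$

and this is trivial for $N=1$. Add (5.4), and absorb the term $C\|F_N\|_2\|w\|_2$ by Young's inequality. This proves (5.1).

For (5.2), note that $L^q\subset H^{-1}$. By Lemma 9(1), $\Delta_N$ and all the commutators above map $L^q$ to $L^2$ with norm at most $CN^{1/4}$. So (5.1) gives

$$\|\Delta_Nv\|_2^2\le C\|\Delta_Nh\|_2^2+CN^{-1/2}\big(\|f_0\|_q+\|g\|_q+\|v\|_q\big)^2 .$$

Summing over the dyadic frequencies above a given one proves (5.2). ∎

### 5.3 Proof of Proposition 3

Add an independent noise $\kappa_m\,dW'$ to the $m$-th equation, where $W'$ is an $n$-dimensional Brownian motion. Choose $0<\kappa_m\le1/m$ so small that the joint law moves by at most $1/m$. It suffices to treat these modified processes $X^m$, and we count the new constant fields among the columns of $\sigma_m$.

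*Step 1: limit points.* The Itô coefficients converge locally uniformly to bounded limits, so the pairs $(X^m,\Lambda^m)$ are tight. For $\phi\in C_c^\infty$, the generators applied to $\phi$ converge uniformly in $(x,a)$. Hence every limit point $(X,\Lambda)$ solves the relaxed martingale problem for $\theta$. Equivalently, it is a weak solution of (2.1) with drift $\int\mu(X_t,a)\Lambda_t(da)$; see [16].

By Lemma 2, each $X_t$ has a density, and it remains to show that $\Lambda_t=\pi(\cdot|X_t)$.

*Step 2: weighted occupation densities.* The set $\mathcal G=\{\mathcal D=\mathbb R^n\}$ is open and has full measure. Fix a ball $B$ with $\overline{2B}\subset\mathcal G$. Write the drift of $X^m$ as

$$\mu_0+\sigma_m\,\beta(\cdot,\alpha_m)+r_m,\qquad \epsilon_m:=\sup_B|r_m|\to0 .$$

In this step $V_i$, $Y_i$ and $L_0$ are built from $\mu_0$ and $\sigma_m$. For large $m$, these fields satisfy (3.1) on $2B$ with a fixed constant. After cutting them off outside a neighborhood of $\overline{2B}$, we may apply Lemma 8 with constants independent of $m$.

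Let $\eta(t,x)=\psi(t)\chi(x)$, where $\psi\in C_c^\infty(0,T)$ and $\chi\in C_c^\infty(B)$ take values in $[0,1]$. Let $\Gamma$ be an adapted, absolutely continuous process with $|\Gamma|,|\dot\Gamma|\le1$. Define densities $\rho_j$ and $v^\Gamma$ by

$$\langle\rho_j,\phi\rangle=\mathbb E\int_0^T\eta^j(t,X^m_t)\phi(X^m_t)\,dt,\qquad\langle v^\Gamma,\phi\rangle=\mathbb E\int_0^T\Gamma_t\,\eta^p(t,X^m_t)\phi(X^m_t)\,dt .$$

Because of the added noise, $\rho_j$ is bounded for $j\ge1$. Also $|v^\Gamma|\le\rho_p\le\rho_{p-2}$ and $\|\rho_0\|_1=T$.

Apply Itô's formula to $\Gamma_t\eta^p(t,X^m_t)\phi(X^m_t)$ and take expectations. The derivatives of $\eta^p$ up to order two are bounded by $C\eta^{p-2}$, so we obtain

$$L_0^*v^\Gamma=f_0+\sum_iY_ig_i+\operatorname{div}(r_mv^\Gamma),\qquad|f_0|+|g|\le C\rho_{p-2}.$$

Hölder's inequality gives $\rho_{p-2}\le\rho_p^{1-2/p}\rho_0^{2/p}$, and then $\|\rho_{p-2}\|_q\le T^{2/p}\|\rho_p\|_2^{1-2/p}$. Apply (5.2) with $\Gamma=1$ and $N=1$:

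$$\|\rho_p\|_2\le CT+C\epsilon_m\|\rho_p\|_2+C\|\rho_p\|_2^{1-2/p}.$$

Thus $\|\rho_p\|_2\le C$ for large $m$. Applying (5.2) again gives, for all $\Gamma$ as above,

$$\|v^\Gamma\|_2\le C,\qquad\|v^\Gamma-S_Nv^\Gamma\|_2\le C(\epsilon_m+N^{-1/4}). \tag{5.6}$$

*Step 3: averaging along paths.* Fix $\varphi\in C(U)$ with $|\varphi|\le1/(2+2T)$. Put $\bar\varphi=\int\varphi(a)\pi(da|\cdot)$ and $\gamma_m=1_B(\varphi\circ\alpha_m-\bar\varphi)$. Then $\gamma_m\to0$ weakly in $L^2$. Choose

$$\Gamma_t=\int_0^t\eta^p(s,X^m_s)\gamma_m(X^m_s)\,ds .$$

By (5.6),

$$\mathbb E\,\Gamma_T^2=2\langle v^\Gamma,\gamma_m\rangle\le C\|S_N\gamma_m\|_2+C(\epsilon_m+N^{-1/4}).$$

The operator $S_N1_B$ is compact on $L^2$. Letting $m\to\infty$ and then $N\to\infty$ gives $\mathbb E\,\Gamma_T^2\to0$.

Let $\hat\varphi$ be bounded and continuous on $\mathbb R^n$. Weak convergence and the bound on $\|\rho_p\|_2$ now give

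$$\mathbb E\Big|\int_0^T\eta^p(t,X_t)\big(\Lambda_t(\varphi)-\hat\varphi(X_t)\big)dt\Big|\le C\|\hat\varphi-\bar\varphi\|_{L^2(B)} .$$

Let $\hat\varphi\to\bar\varphi$ boundedly and almost everywhere. Since $X_t$ has a density, we obtain

$$\int_0^T\psi^p(t)\chi^p(X_t)\big(\Lambda_t(\varphi)-\bar\varphi(X_t)\big)dt=0\quad\text{almost surely.}$$

Let $\psi$ run through approximations of indicators of rational intervals. Let $\chi$ run through a countable family whose positivity sets cover $\mathcal G$, and $\varphi$ through a countable determining family. We get $\Lambda_t=\pi(\cdot|X_t)$ for almost every $(t,\omega)$ with $X_t\in\mathcal G$, which is almost every $(t,\omega)$. ∎

### 5.4 Proof of Proposition 4

We construct thin stripes that the source dynamics hardly crosses. The extra drift of the target pushes the state across them until it reaches a narrow gap, where the policy equals $\alpha''$.

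*Step 1: an almost conserved quantity.* Fix $x_0\in\mathcal Z$, and choose $\xi\perp\mathcal D(x_0)$ with $\xi\cdot e=1$. Let $G$ be the matrix with columns $\nabla(\xi\cdot\sigma_i)(x_0)$, and put $\Sigma=\sigma(x_0)$.

The matrix $\Sigma^\top G$ is symmetric because $\xi$ annihilates the brackets. Moreover, $\ker\Sigma\subset\ker G$. Indeed, by constant rank, any $c\in\ker\Sigma$ extends to a $C^1$ field $c(x)\in\ker\sigma(x)$. Differentiating $\xi\cdot\sigma(x)c(x)=0$ at $x_0$ gives $Gc=0$.

It follows that

$$H=(\Sigma^+)^\top\Sigma^\top G\Sigma^+-G\Sigma^+-(G\Sigma^+)^\top$$

is symmetric and satisfies $H\Sigma=-G$. Put $\phi(x)=\xi\cdot(x-x_0)+\frac12(x-x_0)\cdot H(x-x_0)$. Each $V_i\phi$ is locally $C^{1,1}$ and vanishes at $x_0$ together with its gradient. Also $\mu(x_0,a)\cdot\xi=0$ for all $a$. So on $B(x_0,\ell)$ with $\ell\le1$,

$$|V_i\phi|\le C\ell^2,\qquad\sup_a|L^a\phi|\le C\ell,\qquad|e\cdot\nabla\phi-1|\le C\ell, \tag{5.7}$$

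where $C$ depends on $x_0$.

*Step 2: one cell.* Fix $m\ge2$. Choose smooth $[0,1]$-valued functions $\chi,\chi^\flat$ with compact support in the unit ball. We require that $\chi=1$ on $\operatorname{supp}\chi^\flat$, and that $\chi^\flat=1$ on all but a fraction $1/m$ of the ball. Choose smooth $1$-periodic functions $F,F^\flat$ such that $0\le F^\flat\le1$, $F'=1$ on $\operatorname{supp}F^\flat$, and $F^\flat=1$ on an interval of length $1-1/m$.

Write $\chi_\ell=\chi((\cdot-x_0)/\ell)$, and define $\chi^\flat_\ell$ in the same way. Put

$$u=\ell^3\chi_\ell\,F(\phi/\ell^3),\qquad s=\chi^\flat_\ell\,F^\flat(\phi/\ell^3).$$

By (5.7),

$$L^au=\chi_\ell F'L^a\phi+\frac{\chi_\ell F''}{2\ell^3}\sum_i(V_i\phi)^2+F'\sum_iV_i\chi_\ell\,V_i\phi+\ell^3F\,L^a\chi_\ell=O(\ell),$$

and $e\cdot\nabla u=\chi_\ell F'+O(\ell)$. So for all sufficiently small $\ell$, depending on $x_0$ and $m$,

$$|u|+\sup_a|L^au|+|s\,(e\cdot\nabla u-1)|\le1/m. \tag{5.8}$$

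Along lines parallel to $e$, the function $\phi$ has slope $1+O(\ell)$, and the period $\ell^3$ is $o(\ell)$. Hence, for small $\ell$, we have $s=1$ on all but a fraction $3/m$ of $B(x_0,\ell)$.

*Step 3: the policy.* By Vitali's covering theorem, there are finitely many disjoint balls as in Step 2 whose union differs from $\mathcal Z\cap B(0,m)$ by a set of measure at most $1/m$. Let $u_m$ and $s_m$ be the sums of the corresponding functions. They satisfy (5.8), and $s_m\to1_{\mathcal Z}$ in $L^1_{\rm loc}$. Set

$$\alpha_m=\alpha''+s_m(\alpha'-\alpha'')\in\mathcal A .$$

Lemma 2(3) gives $P^{\alpha_m}_\theta\to P^{\bar\alpha}_\theta$.

In the model $\theta_\epsilon$, the generator applied to $u_m$ equals

$$L^{\alpha_m}u_m+\epsilon s_m|\alpha'-\alpha''|^2\,e\cdot\nabla u_m=\epsilon s_m|\alpha'-\alpha''|^2+O(1/m).$$

Since $|u_m|\le1/m$, Itô's formula gives, for fixed $\epsilon\ne0$,

$$\mathbb E^{\alpha_m}_{\theta_\epsilon}\int_0^T|\alpha_m-\alpha''|^2(X_t)\,dt\le\mathbb E^{\alpha_m}_{\theta_\epsilon}\int_0^T\big(s_m|\alpha'-\alpha''|^2\big)(X_t)\,dt=O(1/m).$$

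The target drift differs from the Lipschitz field $\mu(\cdot,\alpha'')$ by at most $C|\alpha_m-\alpha''|$. Couple the two equations through the same Brownian motion and initial state. Gronwall's inequality shows that the paths converge uniformly in $L^2$, and so the actions converge as well. ∎

### 5.5 Proof of Proposition 6

We construct a function $u_m\to0$ and a policy whose action records $L^{\alpha_m}u_m$. Itô's formula forces this record to have a small average in the source. The tilted noise of the target gives it a positive average.

*Step 1: an oscillating function.* Choose $\bar x$ and $a_\pm\in U$ such that $b:=\frac12(\mu(\cdot,a_+)-\mu(\cdot,a_-))$ satisfies $b(\bar x)\notin\operatorname{Im}\sigma(\bar x)$. Let $\Pi(x)$ be the orthogonal projection onto $(\operatorname{Im}\sigma(x))^\perp$. It is locally Lipschitz because the rank is constant. Let $e$ be the unit vector along $\Pi(\bar x)b(\bar x)$, and put $\xi=\Pi e$. On some ball $B=B(\bar x,4\varrho)$,

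$$\sigma^\top\xi=0,\qquad\xi\cdot e\ge\tfrac12,\qquad\xi\cdot b\ge c_0>0 .$$

Let $\ell=1/m$ with $m$ large, and choose $\chi\in C_c^\infty((-1,1)^n)$ with $\sum_{z\in\mathbb Z^n}\chi^2(\cdot-z)=1$. For each $z\in\mathbb Z^n$ with $\ell z\in B(\bar x,2\varrho)$, put

$$\chi_z(x)=\chi(x/\ell-z),\qquad\omega_z=1+\sum_{j=1}^n2^{j-1}(z_j\bmod2),\qquad\Theta_z(x)=\omega_z\,\frac{\xi(\ell z)\cdot x}{\ell^2}.$$

At any point, at most $2^n$ of the $\chi_z$ are nonzero, and their frequencies $\omega_z$ are distinct. Define

$$u_m=\ell^2\sum_z\omega_z^{-1}\chi_z\sin\Theta_z,\qquad p_m=\sum_z\chi_z\cos\Theta_z,\qquad q_m=\tfrac12(L^{a_+}+L^{a_-})u_m .$$

Then $u_m=O(\ell^2)$ and $\nabla u_m=p_m\xi+O(\ell)$. On $\operatorname{supp}\chi_z$ we have $|\sigma^\top\xi(\ell z)|\le C\ell$. Expanding the derivatives therefore gives

$$q_m=\sum_z(A_z\cos\Theta_z+A'_z\sin\Theta_z),$$

where $A_z$ and $A'_z$ are supported in $\operatorname{supp}\chi_z$, bounded by $C$, and $C/\ell$-Lipschitz. Fix $C_1\ge\sum_z(|A_z|+|A_z'|+c_0|\chi_z|)$, independent of $m$ and $x$.

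*Step 2: the policy.* Let $0<\delta<\eta<1/(2C_1)$, to be chosen later. For real $\mathsf p,\mathsf q$ with $|\mathsf q|+c_0|\mathsf p|\le C_1$, put

$$g(\mathsf p,\mathsf q)=\mathsf q+c_0|\mathsf p|,\qquad j(\mathsf p)=\max\Big\{-1,\min\Big\{1,\frac{\mathsf p-\eta}{\delta}\Big\}\Big\},\qquad s=j\cdot(1-\eta C_1+\eta g).$$

The last factor lies in $(0,1]$. Let $a(s)=\frac{1+s}2a_++\frac{1-s}2a_-$, and set $\alpha_m=a(s(p_m,q_m))\in\mathcal A$.

Choose $f\in C(U)$ with $f(a(s))=C_1+(|s|-1)/\eta$ for $|s|\le1$. Then $f\circ\alpha_m=\Phi(p_m,q_m)$ for a Lipschitz function $\Phi$ that does not depend on $m$, and

$$g-\eta^{-1}1_{\{|\mathsf p-\eta|<\delta\}}\le\Phi\le g. \tag{5.9}$$

*Step 3: the source.* Where $|p_m|\le2\eta$, we have $|\nabla u_m|\le C(\eta+\ell)$. Where $\pm p_m>2\eta$, we have $|\alpha_m-a_\pm|\le C\eta$ and $L^{a_\pm}u_m=q_m\pm b\cdot\nabla u_m$. In both cases,

$$L^{\alpha_m}u_m\ge g(p_m,q_m)-C_2(\eta+\ell),$$

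with $C_2$ independent of $\eta$, $\delta$ and $m$. By Itô's formula and (5.9),

$$\limsup_m\mathbb E^{\alpha_m}_\theta\int_0^Tf(\alpha_m(X_t))\,dt\le C_2\eta T. \tag{5.10}$$

*Step 4: the target.* Fix $\epsilon\in(0,1]$, let $\sigma^\epsilon$ be the noise matrix of $\theta^\epsilon$, and let $t\ge\ell^3$. Condition on the past at time $t-\ell^3$, and write $x=X_{t-\ell^3}$. Then

$$X_t=x+y+O_{L^1}(\ell^3),\qquad y=\sigma^\epsilon(x)(W_t-W_{t-\ell^3}).$$

Since $f\circ\alpha_m$ is $C/\ell^2$-Lipschitz, replacing $X_t$ by $x+y$ changes its expectation by $O(\ell)$.

Define the trigonometric polynomial

$$\mathsf p_x(\vartheta)=\sum_z\chi_z(x)\cos(\Theta_z(x)+\omega_z\vartheta),$$

and define $\mathsf q_x$ from $q_m$ in the same way. Both have mean zero in $\vartheta$. The amplitudes are $C/\ell$-Lipschitz, and $|\xi(\ell z)-\xi(x)|\le C\ell$ on $\operatorname{supp}\chi_z$. Hence

$$(p_m,q_m)(x+y)=(\mathsf p_x,\mathsf q_x)\big(\xi(x)\cdot y/\ell^2\big)+O(|y|/\ell),$$

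and $\mathbb E|y|/\ell=O(\ell^{1/2})$.

For $x\notin B$, both polynomials vanish. For $x\in B$, the variable $\xi(x)\cdot y/\ell^2$ is Gaussian with variance at least $\epsilon^2/(4\ell)$. Its law modulo $2\pi$ therefore tends to the uniform law in total variation. Write $\operatorname{av}$ for the average over $\vartheta$. By (5.9), uniformly in $x$ and $t$, the conditional expectation of $f(\alpha_m(X_t))$ is at least

$$c_0\operatorname{av}|\mathsf p_x|-\eta^{-1}\operatorname{av}1_{\{|\mathsf p_x-\eta|<\delta\}}-o(1). \tag{5.11}$$

All the $\mathsf p_x$ lie in one compact set of mean-zero trigonometric polynomials. No such polynomial equals $\eta$ on a set of positive measure. By compactness, we can choose $\delta=\delta(\eta)$ so that the second term of (5.11) is at most $\eta$ in absolute value.

For $x\in B(\bar x,\varrho)$, the distinctness of the frequencies gives $\operatorname{av}\mathsf p_x^2=\frac12$. Since $|\mathsf p_x|\le2^n$, it follows that $\operatorname{av}|\mathsf p_x|\ge2^{-n-1}$.

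Finally, $\nu$ charges $B(\bar x,\varrho/2)$ and the coefficients are bounded. So the expected time spent in $B(\bar x,\varrho)$ during $[0,T/2]$ is at least some $t_0>0$, uniformly over policies and $\epsilon\le1$. Integrating (5.11) gives

$$\liminf_m\mathbb E^{\alpha_m}_{\theta^\epsilon}\int_0^Tf(\alpha_m(X_t))\,dt\ge2^{-n-1}c_0t_0-\eta T .$$

Compare this with (5.10). The proposition follows with $c=2^{-n-2}c_0t_0$, once $\eta$ is chosen so that $(C_2+1)\eta T\le c$. ∎

### 5.6 Proof of Theorem 7

The left side is at most $2\|f\|_\infty/\lambda$, so we may assume $\epsilon\le\epsilon_0(n,d,K)$. Then $(\mu_0,\tilde\sigma)$ satisfies (3.1) with $2K$ in place of $K$.

Fix $\alpha\in\mathcal A$. It suffices to bound the total variation distance between the discounted occupation measures. We add the same noise $\kappa\,dW'$ to both models and prove a bound independent of $\kappa\in(0,1]$. Lower semicontinuity of total variation then allows $\kappa\to0$.

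With $\beta=\beta(\cdot,\alpha)$, the two generators are

$$L=L_0+\sum_i\beta_iV_i,\qquad\tilde L=\tilde L_0+\sum_i\beta_i\tilde V_i+r\cdot\nabla,\qquad|r|\le C\epsilon .$$

Here $\tilde L_0$ is built from $\mu_0$ and $\tilde\sigma$, and $\beta_i=0$ for the added fields.

For $u\ge0$ with $\|u\|_*<\infty$, let $R_\lambda u$ and $\tilde R_\lambda u$ be the discounted occupation densities started from $u$. The Gaussian bound, used on the last time interval of length at most one, bounds the $*$-norm of the time marginals uniformly in time. So $R_\lambda u$ and $\tilde R_\lambda u$ have finite $*$-norm for every $\lambda>0$.

Let $\chi_z$ and $\chi'_z$ be translates of fixed cutoffs, supported in $B_z=B(z,n+2)$. We take $\chi_z=1$ on $z+[0,1]^n$ and $\chi'_z=1$ near $\operatorname{supp}\chi_z$. We will use the identity

$$L^*(\chi\rho)=\chi L^*\rho-\sum_iY_i(\rho V_i\chi)-\rho L\chi \tag{5.12}$$

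and its analogue for $\tilde L$.

*Step 1: a bound in the source.* Let $\lambda>0$ and $\rho=R_\lambda u$, so that $(L^*-\lambda)\rho=-u$. Put $A_z=\|u\|_{L^2(B_z)}+\|\rho\|_{L^2(B_z)}$. By (5.12), $v=\chi_z'\rho$ satisfies

$$(L_0^*-\lambda)v=f_0+\sum_iY_ig_i,\qquad|f_0|+|g|\le C(u+\rho)1_{B_z}.$$

Now (5.2) gives $\|v\|_2\le CN^{n/2}\|\rho\|_{L^1(B_z)}+CN^{-1/4}A_z$. Sum over $z$, and fix $N$ large enough to absorb $\|\rho\|_*$. We obtain

$$\|R_\lambda u\|_*\le C(1+\lambda^{-1})\|u\|_*. \tag{5.13}$$

*Step 2: half a derivative.* For the same $v$, (5.1) and Lemma 9 give

$$N\|\Delta_Nv\|_2^2+\sum_i\|\Delta_NY_iv\|_2^2\le C\Big(\frac{A_z^2}N+\|\Delta_Ng\|_2^2+\|\Delta_Nv\|_2^2+\sum_i\|[Y_i,\Delta_N]v\|_2^2\Big).$$

The right side is at most $CA_z^2$, so $\|v\|_{H^{1/4}}\le CA_z$. By Lemma 9(2), the last sum is then at most $CN^{-1/2}A_z^2$. Summing over $N$ yields

$$\|\chi'_z\rho\|_{H^{1/2}}+\sum_i\|Y_i(\chi_z'\rho)\|_2\le CA_z. \tag{5.14}$$

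*Step 3: comparison at a large discount rate.* Let $\lambda\ge1$ and $w=\tilde R_\lambda u-\rho$. Put $D_i=\tilde Y_i-Y_i$, which maps $H^s$ to $H^{s-1}$ with norm at most $C\epsilon$ for $0\le s\le1$. Then

$$(\tilde L^*-\lambda)w=-\tfrac12\sum_i\big(\tilde Y_iD_i\rho+D_iY_i\rho\big)+\operatorname{div}\big((\tilde\mu-\mu)(\cdot,\alpha)\rho\big).$$

Near $\operatorname{supp}\chi_z$ we may replace $\rho$ by $\chi'_z\rho$. By (5.14), $D_i(\chi_z'\rho)$ is $O(\epsilon A_z)$ in $H^{-1/2}$, and $D_iY_i(\chi_z'\rho)$ is $O(\epsilon A_z)$ in $H^{-1}$. So by (5.12), $v=\chi_zw$ satisfies

$$(\tilde L_0^*-\lambda)v=\operatorname{div}(rv)+f'+f''+\sum_i\tilde Y_i(g_i'+g_i''),$$

where

$$\|f'\|_2+\|g'\|_2\le C\|w\|_{L^2(B_z)},\qquad\|f''\|_{H^{-1}}+\|g''\|_{H^{-1/2}}\le C\epsilon A_z .$$

Apply (5.1), divide by $N+\lambda$, and use Lemma 9(2) with $s=-\frac12$. This gives

$$\|\Delta_Nv\|_2^2\le C\Big(\|\Delta_N(rv)\|_2^2+\frac{\|\Delta_Nf''\|_2^2}{N^2}+\frac{\|\Delta_Ng''\|_2^2+\|g''\|^2_{H^{-1/2}}}{N}+\frac{\|w\|^2_{L^2(B_z)}}{N+\lambda}\Big).$$

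Since $N+\lambda\ge\sqrt{N\lambda}$, summing over $N$ gives

$$\|\chi_zw\|_2\le C\epsilon A_z+C(\epsilon+\lambda^{-1/4})\|w\|_{L^2(B_z)} .$$

Now sum over $z$. Choose $\epsilon_0$ small and $\lambda=\lambda_*\ge1$ large, both depending only on $n,d,K$, so that the last term can be absorbed. Using (5.13), we get

$$\|(\tilde R_{\lambda_*}-R_{\lambda_*})u\|_*\le C\epsilon\|u\|_*. \tag{5.15}$$

*Step 4: any discount rate.* Let $\lambda\le1$ and $\gamma=\lambda_*-\lambda$, and put $\rho=R_\lambda\nu$ and $\tilde\rho=\tilde R_\lambda\nu$. The resolvent identity gives

$$\tilde\rho-\rho=(\tilde R_{\lambda_*}-R_{\lambda_*})(\nu+\gamma\rho)+\gamma\tilde R_{\lambda_*}(\tilde\rho-\rho).$$

The operator $\gamma\tilde R_{\lambda_*}$ has norm at most $1-\lambda/\lambda_*$ on $L^1$. By (5.15) and (5.13),

$$\|\tilde\rho-\rho\|_1\le\frac{C\epsilon}\lambda\|\nu+\gamma\rho\|_*\le\frac{C\epsilon}{\lambda^2}\|\nu\|_* .$$

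This is the required bound. ∎

## Appendix A. Preliminaries on commutators

The following estimates are of a standard type. We include a proof to show that $\mathrm{Lip}^2$ regularity is enough.

**Lemma 9.** *Let $Y=-\operatorname{div}(b\,\cdot)$ with $b\in\mathrm{Lip}^1$. Let $\mathsf K$ be convolution with $\mathsf k_N=N^n\mathsf k(N\cdot)$, where $\mathsf k$ is a Schwartz function and $N\ge1$.*

1. *For $1\le r\le2$, the operators $\mathsf K$ and $[Y,\mathsf K]$ map $L^r$ to $L^2$ with norm at most $CN^{n(1/r-1/2)}$. If $b\in\mathrm{Lip}^2$, so does $[Y,[Y,\mathsf K]]$.*
2. *If $b\in\mathrm{Lip}^2$ and $|s|\le1$, then $\|[Y,\Delta_N]v\|_2\le CN^{-s}\|v\|_{H^s}$.*

*Proof.* Commuting an integral operator with $Y$ applies $-(\mathsf V+\operatorname{div}b(x))$ to its kernel, where $\mathsf V=b(x)\cdot\nabla_x+b(y)\cdot\nabla_y$. Put $b'=(b\cdot\nabla)b$. With $\mathsf k_N$ evaluated at $x-y$,

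$$\mathsf V\mathsf k_N=(b(x)-b(y))\cdot\nabla\mathsf k_N,$$

$$\mathsf V^2\mathsf k_N=(b(x)-b(y))^{\otimes2}:\nabla^2\mathsf k_N+(b'(x)-b'(y))\cdot\nabla\mathsf k_N .$$

When $b\in\mathrm{Lip}^2$, both $b'$ and $\operatorname{div}b$ are Lipschitz. So all the kernels in part 1 are bounded by $CN^n(1+N|x-y|)^{-n-1}$, and Young's inequality proves that part.

For part 2 with $s=-1$, the $y$-gradient of the kernel of $[Y,\Delta_N]$ obeys the same bound with an extra factor $N$. Write $v=v_0+\operatorname{div}v_1$ with $\|v_0\|_2+\|v_1\|_2\le C\|v\|_{H^{-1}}$, and integrate by parts.

For $s=1$, the case $N=1$ follows from part 1. For $N\ge2$, write $\Delta_N=N^{-1}\sum_l\mathsf K_l\partial_l$, with each $\mathsf K_l$ of the above type. Then

$$[Y,\mathsf K_l\partial_l]v=[Y,\mathsf K_l]\partial_lv+\mathsf K_l\operatorname{div}(v\,\partial_lb),$$

whose $L^2$ norm is at most $C\|v\|_{H^1}$. Interpolation gives the remaining values of $s$. ∎
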